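# Optimal Range Covers and $(1+\epsilon)$-Nearest Neighbors in Every $\ell_p$ via Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract** A range cover splits the possible positions of an unknown point into cases, each of which tells how far that point is from every one of $n$ input points. Huang, Ding and Xu introduced it for truth discovery, with estimates that are correct up to a constant factor. We determine the cost of $(1+\epsilon)$ accuracy in $\ell_p^d$ for every $1\le p<\infty$. The worst-case number of cases is $n^{\Theta(\epsilon^{-\max(2,p)})}$, and the upper bound is independent of the dimension and the spread ratio. The case of a query can be found in time nearly linear in $d$ and polylogarithmic in $n$. For $p>2$ this gives, to our knowledge, the first $(1+\epsilon)$-approximate nearest neighbor structure in high dimensions with polynomial space and sublinear query time. Earlier structures lose at least a large constant factor. It also gives core-sets of dimension-independent size for $k$-median and $k$-means in every such $\ell_p$. The main tool is a pair of maps into Hilbert space, one for queries and one for data, which turns $\ell_p$ distances into inner products.

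**Keywords** Range cover · Nearest neighbor search · Core-sets · High dimensions

## 1 Introduction

Many questions in data analysis depend on a point $q$ only through its distances to a data set $P$. Examples are the nearest neighbor of $q$, the number of points in a ball around $q$, and the cost of using $q$ as a center. Truth discovery [9] is another: the points of $P$ are reports from different sources, $q$ is a proposed truth, and the distances determine how reliable each source is.

Huang, Ding and Xu [13] proposed to treat such problems by cases. Their *range cover* has nearly linear size, whatever the spread ratio of $P$. A typical case names a point $o\in P$ and a radius $r$, and estimates each distance $\|q-x\|$ by $\max(\|o-x\|,r)$. These estimates are correct only up to a constant factor, so the remaining accuracy has to come from arguments specific to Euclidean truth discovery. The authors expected the approach to apply more widely. This raises the question of whether the cases alone can supply all the accuracy, for all distance-based questions at once.

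**Definition 1** Let $P$ be a finite subset of a normed space. A *case* is a vector $a\in\mathbb R_{\ge0}^P$. It *holds for $q$ with parameter $r\ge0$* if

$$(1-\epsilon)\|q-x\|\le \max(a_x,r)\le(1+\epsilon)\|q-x\|\qquad\text{for all }x\in P. \tag{1}$$

An *$\epsilon$-range cover* is a set of cases such that, for every $q$ in the space, one of them holds with some parameter. To *locate* $q$ is to return a pointer to such a case, together with its parameter.

The parameter is needed because $q$ may be arbitrarily close to $P$ or arbitrarily far from it.

Locating $q$ is at least as hard as finding a $(1+O(\epsilon))$-approximate nearest neighbor. In $\ell_p^d$ with $1\le p\le2$, the latter can be done with polynomial space by computing a short sketch of $q$ and looking it up in a table [15,19]. For $p>2$ this method fails, since a sketch that estimates distances within a constant factor needs $\Omega(d^{1-2/p})$ bits [6]. The known structures with polynomial space are much less accurate:

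- With query time polynomial in $d$ and $\log n$, Bartal and Gottlieb [5] obtained the factor $2^{O(p)}$. Krauthgamer, Petruschka and Sapir [17] improved it to $p^{O(1)}$.
- With sublinear query time, the factor $O(p)$ was obtained in [3,18]. Bao et al. [4] reduced it to any sufficiently large constant $c$, using $n^{O(p/c)}$ space.

In this paper we show that accurate range covers of polynomial size exist in every $\ell_p$ with $p<\infty$, and that they can be searched quickly. Put

$$\kappa=\epsilon^{-\max(2,p)}.$$

Every $n$-point subset of $\ell_p^d$ has an $\epsilon$-range cover with $n^{O(\kappa)}$ cases (Theorem 1). The exponent is optimal up to a constant factor (Theorem 2). After $n^{O(\kappa)}d^{O(1)}$ preprocessing, a query is located in $O(\kappa d\log n\log(nd))$ time (Theorem 3). One structure then answers nearest neighbor, $j$-th neighbor, range counting and sum queries with accuracy $1+\epsilon$. For nearest neighbors the space can be lowered to $n^{1+\gamma}$ for any $\gamma>0$, with query time still sublinear. The size bound also yields dimension-independent core-sets (Theorem 4).

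The main idea is to treat queries and data differently. Several earlier algorithms send both into Hilbert space by the same Mazur map, which distorts distances by a constant factor. We use a map of that kind only for the query. The data go through a second map, chosen so that the inner product of the two images gives the distance almost exactly. The inner product can be sketched only with an error relative to the norms of the two points. This error is harmless when the origin is an input point near $q$, which is the information that a case of [13] provides.

**Related Geometry Problems:** For $p\le2$, our upper bounds combine known ideas: compression of inner products [1,16], centering at the nearest input point as in terminal embeddings [21], and table lookup [19]. Our contribution is the range $p>2$. Shenmaier [24,25] constructs sets of candidate centers for Euclidean space and for fixed dimensions. They approximate distances from one side only, which suffices for minimization but not for queries. Huang and Xu [14] study sum queries in Euclidean space. Dimension-independent core-sets that preserve the cost of all centers are known for $p=2$ [26] and for $1\le p\le2$ [12]. We know of none for $p>2$. We do not claim a faster algorithm for minimizing the Euclidean objective of [13].

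## 2 Range Cover Data Structure in $\ell_p$

Throughout, $1\le p<\infty$ is fixed, $\|\cdot\|$ is the $\ell_p$ norm, and $|\cdot|$ is the absolute value or a Hilbert space norm. The set $P\subset\mathbb R^d$ has $n\ge2$ points, $0<\epsilon\le1/2$, and

$$\delta=\epsilon/72.$$

Hidden constants may depend on $p$. We work on a real RAM with the floor function, elementary functions and Gaussian random numbers.

A *frame* is a pair $(o,R)$, where $o\in P$ and $R$ is an integer power of $2$. For $q\ne o$, the *frame of $q$ at $o$* is the one with $R/2<\|q-o\|\le R$. A frame is *active* if

$$\delta R\le\|x-o\|\le R/\delta\quad\text{for some }x\in P.$$

There are $O(n^2\log(1/\delta))$ active frames, regardless of the spread ratio. The other frames play the role of the domination cases of [13] and are easy to handle. Let $a^o$ be the case with $a^o_x=\|x-o\|$.

**Lemma 1** *If $q=o$, or if the frame of $q$ at $o$ is not active, then $a^o$ holds for $q$ with parameter $r=\|q-o\|$.*

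*Proof* For each $x\in P$, the smaller of $\|x-o\|$ and $r$ is at most $2\delta$ times the larger. By the triangle inequality, $\|q-x\|$ is within a factor $1\pm2\delta$ of the larger. This implies (1). □

### 2.1 Linearizing the $\ell_p$ Distance

Active frames are handled by the following lemma, which we apply to each coordinate. Define

$$A=4\ \text{ if }p\le2,\qquad A=\frac{5p}{p-2}\,9^p\,\delta^{2-p}\ \text{ if }p>2.$$

**Lemma 2** *(Linearization Lemma). There are maps $\phi,\psi$ from $\mathbb R$ to a Hilbert space such that, for all real $\xi$ and $\zeta$, we have $|\phi(\xi)|^2=|\xi|^p$, $|\psi(\zeta)|^2\le A|\zeta|^p$, and*

$$(1-4\delta)^p|\xi-\zeta|^p\le|\xi|^p+|\zeta|^p+\langle\phi(\xi),\psi(\zeta)\rangle\le(1+4\delta)^p|\xi-\zeta|^p. \tag{2}$$

*The products $\langle\phi(\xi),\phi(\xi')\rangle$ and $\langle\phi(\xi),\psi(\zeta)\rangle$ can be computed in constant time.*

*Proof* For $p\le2$, Schoenberg's theorem [23] gives a map $\phi$ with $\phi(0)=0$ and $|\phi(\xi)-\phi(\zeta)|^2=|\xi-\zeta|^p$. Take $\psi=-2\phi$. The middle term of (2) is then exactly $|\xi-\zeta|^p$.

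Now let $p>2$. We first alter $|t-1|$ so that it ignores one of its two terms when that term is much smaller than the other. Let $h$ be the continuous function with

$$h(t)=\begin{cases}1,&|t|\le\delta,\\ |t-1|,&2\delta\le|t|\le1/(2\delta),\\ |t|,&|t|\ge1/\delta,\end{cases}$$

which is linear on each of the four remaining intervals. For $|t|\le2\delta$, it differs from $|t-1|$ by at most $\delta$, and $|t-1|\ge1/2$. For $|t|\ge1/(2\delta)$, it differs by at most $1$, and $|t-1|\ge1/(4\delta)$. Hence

$$(1-4\delta)|t-1|\le h(t)\le(1+4\delta)|t-1|\quad\text{for all }t. \tag{3}$$

Put $K(t)=h(t)^p-|t|^p-1$. This function is locally Lipschitz, and $K(0)=0$. Writing $s=|t|$, we bound its derivative almost everywhere in four ranges.

- If $s<\delta$, then $|K'(t)|=ps^{p-1}$.
- If $\delta<s<2$, then $h\le3$ and $|h'|\le2$. So $|K'(t)|\le2p3^{p-1}+p2^{p-1}\le p3^p$.
- If $2<s<1/\delta$, then $|h-s|\le1$ and $|dh/ds-1|\le2\delta\le2/s$. In particular $h\le3s/2$, and
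$$|K'(t)|\le p\Big(\frac2s h^{p-1}+|h^{p-1}-s^{p-1}|\Big)\le p(p+2)(3s/2)^{p-2}\le p3^ps^{p-2}.$$
- If $s>1/\delta$, then $K'(t)=0$.

It follows that

$$\int_{\mathbb R}\frac{K'(t)^2}{p|t|^{p-1}}\,dt\le2\delta^p+2p9^p\Big(\int_\delta^2s^{1-p}ds+\int_2^{1/\delta}s^{p-3}ds\Big)\le2\delta^p+\frac{4p9^p}{p-2}\delta^{2-p}\le A. \tag{4}$$

The Hilbert space is $L_2(\mathbb R)$. Set $\psi(0)=0$, and for $\zeta\neq 0$ define

$$\phi(\xi)(t)=\operatorname{sgn}(\xi)\sqrt{p|t|^{p-1}}\;\mathbf 1[t\text{ lies between }0\text{ and }\xi],\qquad \psi(\zeta)(t)=\frac{|\zeta|^pK'(t/\zeta)}{\zeta\sqrt{p|t|^{p-1}}}.$$

Then $\langle\phi(\xi),\phi(\xi')\rangle$ equals $\min(|\xi|,|\xi'|)^p$ if $\xi\xi'>0$, and $0$ otherwise. A change of variable in (4) gives $|\psi(\zeta)|^2\le A|\zeta|^p$. For $\zeta\ne0$,

$$\langle\phi(\xi),\psi(\zeta)\rangle=\int_0^\xi\frac{|\zeta|^p}{\zeta}K'(t/\zeta)\,dt=|\zeta|^pK(\xi/\zeta).$$

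So the middle term of (2) equals $|\zeta|^ph(\xi/\zeta)^p$, and (2) follows from (3). For $\zeta=0$, (2) is immediate. □

### 2.2 Cases and Coverage

Fix an active frame $(o,R)$. We describe its cases in coordinates translated and scaled so that $o=0$ and $R=1$.

Let $\Gamma$ be the set of multiples of $\delta/d$ in $[-1,1]$, and let $Z=\{z\in\Gamma^d:\|z\|\le1\}$. For $\|q\|\le1$, obtain $z(q)\in Z$ by rounding each coordinate toward zero. Then $\|q-z(q)\|\le\delta$.

We use $\phi$ only on $\Gamma$, so we replace each $\psi(\zeta)$ by its orthogonal projection onto the span of $\phi(\Gamma)$. This preserves Lemma 2 for $\xi\in\Gamma$. All vectors now have finite dimension, and their coordinates can be computed from the known inner products by linear algebra.

For $z\in Z$ and $x\in P$, define

$$v(z)=\Big(\phi(z_1),\dots,\phi(z_d),\ \|z\|^p,\ \sqrt{2-\|z\|^p-\|z\|^{2p}}\Big),\qquad u_x=\big(\psi(x_1),\dots,\psi(x_d),\ 1,\ 0\big).$$

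Then $|v(z)|^2=2$ and $1\le|u_x|\le1+\sqrt A\,\|x\|^{p/2}$. Summing (2) over the coordinates shows that

$$D(z,x)=\big(\|x\|^p+\langle v(z),u_x\rangle\big)^{1/p}\quad\text{satisfies}\quad\big|D(z,x)-\|z-x\|\big|\le4\delta\|z-x\|. \tag{5}$$

It thus suffices to know $n$ linear functions of $v(z)$ approximately. Put

$$\hat u_x=\frac{u_x}{|u_x|},\qquad [y]=\max_{x\in P}|\langle y,\hat u_x\rangle|,\qquad\eta=\frac{\epsilon}{18\cdot34^p\sqrt A}.$$

Note that $[\cdot]$ is a seminorm and that $\eta^{-2}=O(\kappa)$. Let $W$ be the set of all sums of at most $2/\eta^2$ vectors of the form $\pm\eta\hat u_x$, with repetitions allowed. The next lemma is the perceptron argument, as used for covering numbers in [27].

**Lemma 3** *For every $z\in Z$, some $w\in W$ has $[v(z)-w]\le\eta$.*

*Proof* Start with $w=0$. While $|\langle v(z)-w,\hat u_x\rangle|>\eta$ for some $x$, add $\pm\eta\hat u_x$ to $w$, with the sign of that inner product. Each step lowers $|v(z)-w|^2$ by more than $\eta^2$, and the initial value is $2$. □

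Each $w\in W$ defines a case $a^w$ by

$$a^w_x=\max\big(0,\ \|x\|^p+\langle w,u_x\rangle\big)^{1/p}.$$

This case is accurate except at points very close to $q$.

**Lemma 4** *Let $\|q\|\le1$ and $[v(z(q))-w]\le9\eta$. For every $x\in P$:*

*(a) if $\|q-x\|\ge1/16$, then $\big|a^w_x-\|q-x\|\big|\le\epsilon\|q-x\|$;*

*(b) if $\|q-x\|<1/16$, then $a_x^w\le1/8$.*

*Proof* Let $M=\max(\|q-x\|,1/16)$ and $D=D(z(q),x)$. By (5),

$$\big|D-\|q-x\|\big|\le\delta+4\delta(M+\delta)\le36\delta M=\epsilon M/2. \tag{6}$$

We have $\|x\|\le1+M\le17M$ and $17M\ge1$, so $|u_x|\le2\sqrt A(17M)^p$. Therefore

$$|(a_x^w)^p-D^p|\le9\eta|u_x|\le\epsilon(M/2)^p. \tag{7}$$

In (a), $M=\|q-x\|$, and $D\ge M/2$ by (6). Since $|t-1|\le|t^p-1|$ for $t\ge0$, inequality (7) gives

$$|a^w_x-D|\le\epsilon(M/2)^p/D^{p-1}\le\epsilon M/2.$$

Together with (6), this proves (a). In (b), inequalities (6) and (7) give $a_x^w\le D+M/2\le2M=1/8$. □

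---

**Algorithm 1** RangeCover$(P,\epsilon)$

**Input:** A set $P$ of $n$ points in $\ell_p^d$ and an accuracy $\epsilon$.
**Output:** A set of cases.

1. For every $o\in P$, output $a^o$.
2. For every active frame $(o,R)$, compute the vectors $u_x$ and the set $W$ in the coordinates of that frame. Output $Ra^w$ for every $w\in W$.

---

**Theorem 1** *Algorithm 1 deterministically builds an $\epsilon$-range cover with $n^{O(\kappa)}$ cases, in $n^{O(\kappa)}d^{O(1)}$ time.*

*Proof* Given $q$, let $o$ be its nearest neighbor in $P$. If Lemma 1 applies, we are done. Otherwise the frame $(o,R)$ of $q$ at $o$ is active, and $\|q-x\|>R/2$ for all $x\in P$. By Lemma 3 and Lemma 4(a), some case $Ra^w$ holds with parameter $0$.

Each of the $O(n^2\log(1/\delta))$ active frames contributes at most $(2n+1)^{2/\eta^2}$ cases. Each case takes time polynomial in $n$, $d$ and $\kappa$. □

### 2.3 Optimality of the Range Cover

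The next theorem shows that the exponent $\kappa$ cannot be improved. It also shows that Theorem 1 fails in $\ell_\infty$ and in the matrix analogues of $\ell_p$. Recall that the Schatten $p$-norm of a matrix is the $\ell_p$ norm of its singular values.

**Theorem 2** *In each setting below there are $n$ points, in a suitable dimension, for which every $\epsilon$-range cover has at least $\binom n\ell$ cases.*

*(a) The space is $\ell_p$, $\epsilon\le1/12$, and $\ell=\lfloor(12\epsilon)^{-\max(2,p)}\rfloor<n$.*

*(b) The space is $\ell_\infty$, $\epsilon<1/2$, and $\ell=\lfloor n/2\rfloor$.*

*(c) The norm is the Schatten $p$-norm with $p\ne2$, $\frac{1+\epsilon}{1-\epsilon}<2^{|1/2-1/p|}$, and $\ell=\lfloor n/2\rfloor$.*

*Proof* Say that $q$ *separates* $S\subset P$ if every distance from $q$ to $S$ is more than $\frac{1+\epsilon}{1-\epsilon}$ times every distance from $q$ to $P\setminus S$. If a case $a$ holds for such a $q$, then $a_x>a_y$ for all $x\in S$ and $y\notin S$. So different separated sets of equal size need different cases.

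(a) First let $p\ge2$. We adapt a Euclidean configuration of [2]. Take $P=\{e_1,\dots,e_n\}$ and $\alpha=12\epsilon$. For a set $S$ of $\ell$ indices, let $q=-\alpha\sum_{i\in S}e_i$. For $i\in S$ and $j\notin S$,

$$\|q-e_j\|^p=1+\ell\alpha^p\le2,\qquad\|q-e_i\|^p-\|q-e_j\|^p=(1+\alpha)^p-1-\alpha^p.$$

Since $\alpha^p\le\alpha\le((1+\alpha)^p-1)/2$, convexity gives

$$\frac{\|q-e_i\|^p}{\|q-e_j\|^p}\ge\frac34+\frac14(1+\alpha)^p\ge(1+3\epsilon)^p.$$

As $1+3\epsilon>\frac{1+\epsilon}{1-\epsilon}$, every $\ell$-subset is separated.

For $p<2$, Dvoretzky's theorem embeds $\ell_2^n$ into some $\ell_p^d$ with distortion arbitrarily close to $1$. Apply it to the example for $p=2$.

(b) Take the same $P$. Let $q_i=-1/2$ for $i\in S$ and $q_i=1/2$ otherwise. The distance from $q$ to $e_i$ is $3/2$ for $i\in S$ and $1/2$ otherwise.

(c) We use anticommuting matrices, as in [22]. On $(\mathbb R^2)^{\otimes n}$, let $x_i$ act as $\operatorname{diag}(1,-1)$ on the $i$-th factor and as the identity on the others. Let $q$ swap the two basis vectors in each factor indexed by $S$. Divide the norm by $2^{n/p}$.

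If $i\in S$, then $qx_i=-x_iq$. So $(q-x_i)^2=2I$, and the distance is $2^{1/2}$. If $i\notin S$, then $q$ and $x_i$ commute and $qx_i$ has trace zero. So half the singular values of $q-x_i$ are $2$ and half are $0$, and the distance is $2^{1-1/p}$. Thus $q$ separates $S$ when $p<2$, and its complement when $p>2$. □

For $p\ge3$, our choice of $\eta$ gives $\eta^{-2}\le(C/\epsilon)^p$ with an absolute constant $C$. Hence, for $\epsilon\le 1/12$, the best exponent lies between $\lfloor(12\epsilon)^{-p}\rfloor$ and $(C'/\epsilon)^p$ with $C'$ absolute, and the exponential dependence on $p$ is also necessary. Theorem 2 concerns range covers. It is not a lower bound for structures that answer only nearest neighbor queries.

## 3 Solving Distance Queries with Range Cover

The proof of Theorem 1 uses the nearest neighbor of $q$, and Lemma 3 scans all of $P$. A fast query algorithm can do neither. The following lemma removes the scan. We prove it in Section 3.1.

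**Lemma 5** *For each active frame, a random table can be built in $n^{O(\kappa)}d^{O(1)}$ time which, given $z\in Z$, returns a pointer to some $w\in W$ in $O(\kappa d\log n)$ time. For each fixed $z$, we have $[v(z)-w]\le3\eta$ with probability at least $1-2n^{-5}$.*

To do without the nearest neighbor, we start from a crude one and improve it. Repeated recentering of this kind appears in [5]. Here each table either gives a correct case or points to a much closer input point.

---

**Algorithm 2** Locate$(q,o)$

**Input:** A query $q$ and a starting point $o\in P$.
**Output:** A case and its parameter.

1. If $q=o$, or if the frame $(o,R)$ of $q$ at $o$ is not active, return $a^o$ with parameter $\|q-o\|$.
2. Compute $z(q)$ in this frame, and obtain $w$ from its table.
3. Let $o'$ be the point $x$ minimizing $a_x^w$, which is stored with $w$.
4. If $\|q-o'\|\le R/4$, set $o\leftarrow o'$ and go to Step 1. Otherwise return $Ra^w$ with parameter $0$.

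---

**Lemma 6** *If initially $\|q-o\|\le T\min_{x\in P}\|q-x\|$ with $T\ge1$, then Algorithm 2 makes at most $1+\log_2T$ iterations. Its output is correct if every $w$ obtained in Step 2 satisfies $[v(z(q))-w]\le9\eta$.*

*Proof* A move in Step 4 replaces a distance greater than $R/2$ by one of at most $R/4$. This bounds the number of iterations. An output in Step 1 is correct by Lemma 1.

Consider Step 4, and suppose that some $x\in P$ has $\|q-x\|<R/16$. By Lemma 4(b), $a^w_{o'}\le a^w_x\le1/8$. By Lemma 4(a), either $\|q-o'\|<R/16$ or $\|q-o'\|\le R/(8(1-\epsilon))\le R/4$. In both situations the algorithm moves. So when it returns in Step 4, all distances are at least $R/16$, and Lemma 4(a) gives (1). □

We can now prove the main theorem.

**Theorem 3** *Let $P$ be any set of $n$ points in $\ell_p^d$, where $1\le p<\infty$. In $n^{O(\kappa)}d^{O(1)}$ time and space, one can build an $\epsilon$-range cover with $n^{O(\kappa)}$ cases and a search structure with either of the following guarantees.*

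*(a) Each fixed query is located in $O(\kappa d\log n\log(nd))$ time, correctly with probability at least $1-1/n$.*

*(b) For a given $\beta\in(0,1/2]$, with probability at least $1-\beta$, all $q\in\mathbb R^d$ are located correctly. A query takes $\kappa d^2\log^{O(1)}(nd/(\epsilon\beta))$ time, and the preprocessing bounds grow by a factor $O(\log(1/\beta))$.*

*Proof* (a) Build a table for every active frame. Draw a standard Gaussian vector $g\in\mathbb R^d$, and sort $P$ by $\langle g,x\rangle$. Call $g$ *good for $q$* if

$$\frac{\|q-x\|_2}{4n^2}\le|\langle g,q-x\rangle|\le4n^2\|q-x\|_2\quad\text{for all }x\in P. \tag{8}$$

Each of these $2n$ inequalities fails with probability at most $1/(4n^2)$. So $g$ is good with probability at least $1-1/(2n)$.

By binary search, find the point $o\in P$ minimizing $|\langle g,q-o\rangle|$. The norms $\ell_2^d$ and $\ell_p^d$ agree up to distortion $\sqrt d$, so a good $g$ gives the hypothesis of Lemma 6 with $T=16n^4\sqrt d$. Run Algorithm 2 from $o$ for at most $1+\log_2T$ iterations. Each takes $O(\kappa d\log n)$ time, including a binary search among the active frames at $o$.

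A fixed query has at most one frame at each input point. Hence at most $n$ tables can be consulted, each on an argument determined by $q$. The total failure probability is at most $1/(2n)+2n^{-4}\le1/n$.

(b) Build $L$ independent tables for each active frame. On a given $z$, each succeeds with probability at least $15/16$. By Hoeffding's inequality, more than half succeed except with probability $e^{-L/3}$. Since $|Z|\le(2d/\delta+1)^d$, some

$$L=O\big(d\log(d/\delta)+\log(n/\beta)\big)$$

makes this true for all active frames and all $z\in Z$, except with probability $\beta/2$.

Precompute $[w-w']$ for all pairs in $W$. In Step 2, consult all $L$ tables and choose an answer that is within $6\eta$ of more than half of the answers. Every successful answer qualifies. Every qualifying answer is within $6\eta$ of a successful one, and hence within $9\eta$ of $v(z)$. This takes $O(L\kappa d\log n+L^2)$ time.

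It remains to find a starting point for every $q$. After squaring, (8) consists of $2n$ polynomial inequalities of bounded degree, with the $d$ coordinates of $q$ as parameters. By [10], the family of sets $\{g:g\text{ is good for }q\}$ therefore has VC dimension $O(d\log n)$. Each of these sets has Gaussian measure at least $3/4$. By the $\epsilon$-net theorem [11], $O(d\log n+\log(1/\beta))$ independent Gaussian vectors meet all of them, except with probability $\beta/2$. Compute a starting point from each vector, keep the one closest to $q$, and apply Lemma 6. □

Once a query is located, questions about its distances become questions about a stored vector.

**Corollary 1** *Within the bounds of Theorem 3, one structure answers all of the following queries about $q$.*

1. *Given $j$, return a point whose distance from $q$ is within a factor $1+\epsilon$ of the $j$-th smallest distance. This includes nearest and farthest neighbors.*
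2. *Given $\rho$, return a number between the numbers of points within distance $(1-\epsilon)\rho$ and $(1+\epsilon)\rho$ of $q$.*
3. *For $q\notin P$, return $\sum_x f(\|q-x\|)$ within a factor $1+\epsilon$. Here $f>0$ is fixed in advance, and $\log f(t)$ is $O(1)$-Lipschitz in $\log t$.*
4. *Return, within a factor $1+\epsilon$, the truth discovery objective $\inf\{\sum_x\omega_x\|q-x\|^2:\sum_xe^{-\omega_x}=1\}$.*

*Proof* Decrease $\epsilon$ by a constant factor, and store every case $a$ in sorted order. The same order sorts the estimates $y_x=\max(a_x,r)$ for every $r$. With (1) and a binary search, this gives the first two queries.

For any function $f$ fixed in advance,

$$\sum_xf(y_x)=|\{x:a_x\le r\}|\,f(r)+\sum_{a_x>r}f(a_x),$$

where the first term is omitted if its set is empty. Stored suffix sums evaluate this in $O(\log n)$ time, which gives the third query.

The last objective is nondecreasing and homogeneous of degree two in the distances, so it suffices to evaluate it at $y$. Its value there is $S\ln S-\sum_xy_x^2\ln y_x^2$, where $S=\sum_xy_x^2$ and $0\ln0=0$ (see [13, Lemma 1]). This takes two sums of the kind above. □

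**Corollary 2** *Fix $p>2$, $\epsilon$ and $0<\gamma\le1$. There is a $(1+\epsilon)$-approximate nearest neighbor structure for $\ell_p^d$ with preprocessing time and space $n^{1+\gamma}d^{O(1)}$ and query time $n^{1-\Omega(\gamma\epsilon^p)}d^{O(1)}$. A $(1+\epsilon)$-approximate closest pair between two $n$-point sets can be found in $n^{2-\Omega(\epsilon^p)}d^{O(1)}$ time. Both succeed with probability at least $1-1/n$.*

*Proof* Split $P$ into groups of about $n^{c\gamma/\kappa}$ points, for a small constant $c=c(p)>0$. Apply Theorem 3(b) to each group with $\beta=n^{-2}$. This costs $O(n^\gamma)d^{O(1)}$ per group. To answer a query, search all groups and keep the closest answer. For the closest pair, take $\gamma=1/2$, build the structure on one set, and query every point of the other. □

### 3.1 Finding the Case within a Frame

In this section we prove Lemma 5, using random hyperplanes [7] to index a table.

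Let $m=\lceil6\pi^2\eta^{-2}\ln n\rceil$. Draw independent standard Gaussian vectors $g_1,\dots,g_m$ in the finite-dimensional space containing the vectors $v(z)$ and $u_x$. The *signature* of a vector $y$ is the string of signs of $\langle g_1,y\rangle,\dots,\langle g_m,y\rangle$.

For each string $b\in\{-1,1\}^m$, let $\theta_x(b)$ be $\pi$ times the fraction of positions in which $b$ differs from the signature of $u_x$. At address $b$, store a pointer to a vector $w\in W$ minimizing

$$\max_{x\in P}\big|\langle w,\hat u_x\rangle-\sqrt2\cos\theta_x(b)\big|. \tag{9}$$

Both $2^m$ and $|W|$ are $n^{O(\kappa)}$, so exhaustive search fills the table within the stated time.

Given $z$, we return the entry at the signature $b$ of $v(z)$. Each product $\langle g_i,v(z)\rangle$ is a sum of $d+2$ terms. For $j\le d$, the $j$-th term depends only on $i$, $j$ and $z_j\in\Gamma$, so all its possible values can be stored in advance. The last two terms depend only on $i$ and $\|z\|$. Thus $b$ is computed in $O(dm)=O(\kappa d\log n)$ time.

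Let $\theta_x$ be the angle between $v(z)$ and $u_x$, so that $\langle v(z),\hat u_x\rangle=\sqrt2\cos\theta_x$. The two signatures differ in each position independently with probability $\theta_x/\pi$. By Hoeffding's inequality,

$$\Pr\big[|\theta_x(b)-\theta_x|>\eta/\sqrt2\big]\le2e^{-m\eta^2/\pi^2}\le2n^{-6}.$$

So, with probability at least $1-2n^{-5}$, every number $\sqrt2\cos\theta_x(b)$ is within $\eta$ of $\langle v(z),\hat u_x\rangle$. In that event, the vector from Lemma 3 makes (9) at most $2\eta$. The stored vector $w$ does at least as well, and therefore $[v(z)-w]\le3\eta$. □

## 4 Building Core-Sets with Range Cover

Fix $\tau\ge1$. For a set $C\subset\mathbb R^d$ of $k$ centers, let $\operatorname{cost}(C)=\sum_{x\in P}\operatorname{dist}(x,C)^\tau$, with distances in $\ell_p$. The choices $\tau=1$ and $\tau=2$ give $k$-median and $k$-means. An *$\epsilon$-core-set* is a weighted subset of $P$ whose weighted cost is within a factor $1\pm\epsilon$ of $\operatorname{cost}(C)$ for every $C$.

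We use the sensitivity sampling of Langberg and Schulman [20]. As in [8], the analysis needs only a small family of approximate distance vectors. A range cover of the sample provides one.

**Theorem 4** *For fixed $p$ and $\tau$, every finite $P\subset\ell_p^d$ has an $\epsilon$-core-set of size $O(k^2\epsilon^{-2-\max(2,p)}\log(k/\epsilon))$.*

*Proof* Assume $n>k$. Let $C^*$ be an optimal set of centers, and let $P_x$ be its cluster containing $x$. Go from $x$ to its center, then to a point $y\in P_x$, and then to $C$. Averaging the triangle inequality over $y$ gives, for every $C$,

$$\frac{\operatorname{dist}(x,C)^\tau}{\operatorname{cost}(C)}\le s_x:=3^{\tau-1}\Big(\frac{\operatorname{dist}(x,C^*)^\tau}{\operatorname{cost}(C^*)}+\frac2{|P_x|}\Big).$$

Put $B=\sum_xs_x=O(k)$ and $\mu_x=s_x/B$. The function $f_C(x)=\operatorname{dist}(x,C)^\tau/(\mu_x\operatorname{cost}(C))$ takes values in $[0,B]$ and has mean $1$ under $\mu$.

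Draw $x_1,\dots,x_N$ independently from $\mu$, and give $x_i$ the weight $1/(N\mu_{x_i})$. By the symmetrization inequality, the expected worst relative error satisfies

$$\Delta:=\mathbb E\sup_C\Big|\frac1N\sum_if_C(x_i)-1\Big|\le2\,\mathbb E\sup_C\Big|\frac1N\sum_i\sigma_if_C(x_i)\Big|, \tag{10}$$

where the $\sigma_i$ are independent random signs.

Let $\gamma=\epsilon/28$. Fix the sample, and put $Y=\sup_C\frac1N\sum_if_C(x_i)$, so that $\mathbb EY\le1+\Delta$. By Theorem 1, the sample has a range cover with $N^{O(\kappa)}$ cases whose estimates have $\tau$-th powers correct within $1\pm\gamma$. Given $C$, let $(a^j,r_j)$ be a case and parameter for its $j$-th center, and let $\lambda=\operatorname{cost}(C)^{-1/\tau}$. Then

$$y_i=\mu_{x_i}^{-1}\min_j\max(\lambda a^j_{x_i},\lambda r_j)^\tau$$

is within a factor $1\pm\gamma$ of $f_C(x_i)$. Round $y_i$ down to a multiple $\tilde y_i$ of $\gamma$. We obtain

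$$\frac1N\sum_i|f_C(x_i)-\tilde y_i|\le\gamma(Y+1),\qquad\sum_i\tilde y_i^2\le4BNY.$$

Next we count the vectors $\tilde y$. Once the $k$ cases are fixed, $\tilde y$ is determined by comparing each of the numbers $\lambda,\lambda r_1,\dots,\lambda r_k$ with at most $2kBN/\gamma$ thresholds. So the number of vectors is at most

$$Q=N^{O(k\kappa)}(1+2kBN/\gamma)^{k+1}.$$

Choose $N=O(k^2\kappa\epsilon^{-2}\log(k/\epsilon))$ with $8B\ln(2Q)\le\gamma^2N$.

For $Q$ vectors of Euclidean length at most $\rho$, the expected maximum of $|\langle\sigma,\tilde y\rangle|$ is at most $\rho\sqrt{2\ln(2Q)}$. Hence

$$\mathbb E_\sigma\sup_C\Big|\frac1N\sum_i\sigma_if_C(x_i)\Big|\le\gamma(Y+1)+\gamma\sqrt Y\le\frac32\gamma(Y+1).$$

With (10), this gives $\Delta\le3\gamma(2+\Delta)$, and so $\Delta\le7\gamma=\epsilon/4$. By Markov's inequality, the sample is an $\epsilon$-core-set with probability at least $3/4$. □
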